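# Finding Minimum-Cost Circulations by Simultaneous Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum-cost circulation problem with finite integer capacities and costs of arbitrary length. Suppose the network has $m$ edges, its longest number has $L$ bits, and its numbers have $S$ bits in total.

We give a randomized parallel algorithm that runs in $\tilde O(\min\{L,m,\sqrt S\})$ time on polynomially many processors. It refines costs at all capacity scales at once, and it skips every cost scale at which no cycle occurs. The exponent of $S$ cannot be lowered unless Boolean circuits can be evaluated in truly sublinear parallel time.

A second method uses $\tilde O(\min\{mL,S\sqrt m\})$ expected bit operations sequentially. Both results concern long numbers. They do not improve the known bounds for polynomially bounded data, or the bounds that depend on the graph alone.

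## 1 Introduction

In the *minimum-cost circulation problem*, each arc of a network has a capacity and a cost per unit of flow, and a cheapest circulation respecting the capacities is sought. Scaling algorithms for the problem reveal the capacities, as in Edmonds and Karp [7], or the costs, as in Goldberg and Tarjan [9], a few bits at a time. Problems in which both kinds of number are short can now be solved in nearly linear time [18], or in polylogarithmic parallel time [12,14]. When both kinds are long, the usual remedy is to nest one scaling loop inside the other, which multiplies the two lengths.

Table 1 lists the relevant bounds. They use the following parameters:

- $n$ and $m$, the numbers of vertices and edges;
- $U$ and $C$, the largest absolute capacity and cost;
- $L$, the number of bits in the longest capacity or cost;
- $S$, the total number of bits in the capacities and costs;
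- $h$, the least positive integer such that at most $h$ edges carry a number longer than $h$ bits.

Observe that $h\le\min\{L,m,\lceil\sqrt S\rceil\}$. The notation $\tilde O$ hides powers of $\log S$. It does not hide powers of $\log U$ or $\log C$.

| # | Source | Model | Bound |
|---|---|---|---|
| 1 | Goldberg and Tarjan [9] | sequential | $O(nm\log(n^2/m)\min\{\log(nC),m\log n\})$ |
| 2 | Ahuja et al. [1] | sequential | $O(nm\log\log U\log(nC))$ |
| 3 | Orlin [13] | sequential | $O(m\log n\,(m+n\log n))$ |
| 4 | Chen et al. [6]; van den Brand et al. [4] | sequential | $m^{1+o(1)}\log U\log C$ |
| 5 | Wice [18] | sequential | $O(m\log^{O(1)}(nUC))$ |
| 6 | This paper | sequential | $\tilde O(\min\{mL,S\sqrt m\})$ bit operations |
| 7 | Goldberg and Tarjan [9] | parallel | $O(n^2\log n\min\{\log(nC),m\log n\})$ |
| 8 | Orlin [13] | parallel | $\tilde O(m)$ |
| 9 | Nested scaling (see [14]) | parallel | $\tilde O(\log U\log C)$ |
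| 10 | This paper | parallel | $\tilde O(h)$ |

*Table 1: Algorithms for the minimum-cost circulation problem. Bounds 1–3 charge unit time for an operation on long numbers. Algorithm 7 uses $n$ processors, and algorithms 8–10 use polynomially many.*

**Theorem 1.1** *For finite integer capacities and costs, a minimum-cost circulation can be found with high probability in $\tilde O(h)$ parallel time, using a number of processors polynomial in $S$.*

**Theorem 1.2** *Suppose the capacities and costs are finite integers, and all but $k$ of the edge costs have at most $s$ bits. Then a minimum-cost circulation can be found in $\tilde O((k+1)S+ms)$ expected bit operations. In particular, $\tilde O(\min\{mL,S\sqrt m\})$ expected bit operations suffice.*

The quantities $m$, $\log U$ and $\log C$ can all be $\Theta(S)$. Hence none of the earlier parallel bounds in the table is sublinear in $S$, and none of the earlier sequential bounds is subquadratic. The new bounds are $\tilde O(S^{1/2})$ and $\tilde O(S^{3/2})$.

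There is evidence that the first exponent is the right one. Goldschlager, Shaw and Staples [10] reduce the evaluation of a circuit with $g$ gates to a flow problem with $S=O(g^2)$. Parallel time $O(S^{1/2-\eta})$, for a constant $\eta>0$, would therefore evaluate circuits in time $\tilde O(g^{1-2\eta})$ on polynomially many processors. No such method is known; see [11]. Recent parallel flow algorithms [5,11] pursue a different goal, that of reducing the total work.

Several ingredients are borrowed.

- Skipping cost scales by computing a tight error parameter is an idea of Goldberg and Tarjan [9], who also asked whether costs and capacities can be scaled together.
- The bound on the number of cost scales rests on a lemma of Goemans, published by Radzik [15].
- Fixing edges of large reduced cost is due to Tardos [17], and contraction of edges with ample capacity is central to [13]. Becker, Karrenbauer and Mehlhorn [3] use both operations to control number sizes.
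- Measuring error by the duality gap is standard in interior-point methods. Some of these have a single factor $\log(U+C)$ in their arithmetic bound, with a larger power of $m$ [2].
- The sequential recursion is patterned on the fast greatest-common-divisor algorithm [16] and on the space and time cuts of Frigo and Strumpen [8].

Section 3 proves Theorem 1.1. Sections 4–6, which do not depend on Section 3, prove Theorem 1.2.

## 2 Foundations

### 2.1 Definitions

A *network* $N$ is a graph without isolated vertices, in which loops and multiple edges are allowed. Each edge consists of two opposite *arcs* $a$ and $\bar a$. An arc has an integer capacity $u(a)$ and an integer cost $c(a)=-c(\bar a)$.

A *circulation* is an integer function $f$ with $f(a)=-f(\bar a)$ and $f(a)\le u(a)$ that conserves flow at every vertex. Its cost is $\frac12\sum_a c(a)f(a)$. The *residual capacity* of $a$ is $u_f(a)=u(a)-f(a)$, and $a$ is *residual* if $u_f(a)>0$. For integer *prices* $p$ on the vertices, the *reduced cost* of $a=(v,w)$ is $c_p(a)=c(a)-p(v)+p(w)$. Passing to reduced costs does not change the cost of any cycle.

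We assume that $u\ge0$. The general problem, which has lower bounds, reduces to two problems of this kind. Give each edge the permissible flow nearest to zero, and send the resulting imbalances over new edges to a new vertex. The first problem minimizes the flow on the new edges. If the minimum is zero, the second optimizes the original costs in the residual network. This reduction multiplies $S$ by $O(\log m)$ and replaces $h$ by $O(h+\log m)$.

Throughout, $n$ and $m$ refer to the input network. Let $r=2^b$ be the least power of two with $r\ge8\max\{n,m\}$. We write $x^+=\max\{0,x\}$ and $x^-=\max\{0,-x\}$.

### 2.2 Optimality and Proximity

A circulation is optimal if and only if no residual cycle has negative cost. Equivalently, some prices make every residual arc nonnegative. Every circulation is a sum of flows around at most $m$ simple cycles, each made of arcs on which the circulation is positive.

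**Lemma 2.1** *Suppose that, for some prices $p$, every arc with $c_p(a)<0$ has $u(a)\le x$. Then some optimal circulation satisfies $|f(a)|\le mx$ for all $a$.*

*Proof:* Decompose an optimal circulation into cycles and discard those of nonnegative cost. Each remaining cycle uses one of the at most $m$ arcs of negative reduced cost. Together these cycles carry at most $mx$ units. ∎

**Lemma 2.2** ([17]; [9, Theorem 4.2]) *Let $\epsilon>0$, and suppose every residual arc of $f$ has $c_p\ge-\epsilon$. If $|c_p(a)|\ge n\epsilon$, then every optimal circulation agrees with $f$ on $a$.*

### 2.3 Other Results Used

**Theorem 2.3** ([12,14]) *The minimum-cost circulation problem with polynomially bounded integer data is in RNC.*

**Theorem 2.4** ([13]; see also [11]) *A minimum-cost circulation in a network with $k$ edges can be found in $\tilde O(k)$ parallel time on polynomially many processors.*

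**Theorem 2.5** ([18, Theorem 2.1]) *For a network with $k$ edges and integer data of magnitude at most $W$, an optimal circulation and integer prices certifying it can be found in $O(k\log^{O(1)}(k+W))$ expected time.*

**Lemma 2.6** (Goemans; see [15]) *Let $d\in\mathbb R^k$ and $y_1,\dots,y_q\in\{-1,0,1\}^k$. If $0<d\cdot y_{i+1}\le\frac12\,d\cdot y_i$ for all $i<q$, then $q=O(k\log(k+1))$.*

Sequential time is measured on a random-access machine with $O(\log S)$-bit words, so operations on long numbers are charged by their length. In the parallel setting, arithmetic on long integers and shortest path computations by repeated matrix squaring take $\tilde O(1)$ time.

## 3 The Parallel Method

### 3.1 Errors and Their Ranks

We keep a separate error for every capacity threshold. For a circulation $f$ and $\Delta>0$, let $\mathrm{err}_f(\Delta)$ be the maximum of $c(\Gamma)^-$ over the simple cycles $\Gamma$ whose arcs all have $u_f\ge\Delta$. If there is no such cycle, the error is zero.

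The error is nonincreasing in $\Delta$, and $f$ is optimal exactly when $\mathrm{err}_f(1)=0$. A closed walk of $q$ arcs, each with $u_f\ge\Delta$, costs at least $-q\,\mathrm{err}_f(\Delta)$.

Let $B=r^3$. Call an integer $i$ *occupied* if some simple cycle of the graph, regardless of capacities, has cost in $[B^i,B^{i+1})$. Let $\kappa$ be the number of occupied integers. For $x>0$, the *rank* $\rho(x)$ is the number of occupied $i$ with $B^i\le x$. Put $\rho(0)=-\infty$.

Ranks appear only in the analysis. The function $\rho$ is nondecreasing and satisfies $\rho(Bx)\le\rho(x)+1$. A positive error $x$ is the cost of a cycle, so it satisfies $\rho(x)\ge1$ and $\rho(x/B)\le\rho(x)-1$.

**Lemma 3.1** *If all but $h$ edges have costs of at most $h$ bits, then $\kappa=O(h\log(h+1))$.*

*Proof:* There are $O(h)$ integers $i\ge0$ with $B^i\le2m2^h$. From the larger occupied integers take every second one, in decreasing order, and choose a cycle for each. The costs of consecutive cycles differ by a factor of at least $B$.

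On each of these cycles, the edges with long costs contribute between one half and three halves of the cost. Their contributions therefore decrease by factors of at least $B/3\ge2$. Lemma 2.6 applies. ∎

**Lemma 3.2** *Let $g$ be a circulation in a network with capacities at most $B^{12}$ and arbitrary integer costs. In $\tilde O(1)$ randomized parallel time we can find a circulation $g'$ with $\mathrm{err}_{g'}(1)\le\mathrm{err}_g(1)/B$.*

*Proof:* Assume that $x=\mathrm{err}_g(1)$ is positive. Find the least power of two $\epsilon\ge1$ such that adding $\epsilon$ to the cost of each residual arc leaves no negative cycle. All candidates can be tried in parallel, and $\epsilon\le2x$. A shortest path computation gives prices $p$ with $c_p\ge-\epsilon$ on residual arcs.

Let $\theta=\epsilon/(rB)$. Obtain costs $\hat c$ by rounding $c_p/\theta$ toward zero and clipping the result to $[-r^2B,r^2B]$. Use Theorem 2.3 to find a circulation $g'$ that is optimal for $\hat c$.

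Residual arcs of $g$ have $\hat c\ge-rB$. Thus the negative arc of a clipped edge is not residual, and a simple residual cycle through its positive arc has positive $\hat c$-cost. It follows that $g'$ agrees with $g$ on clipped edges.

Every residual arc of $g'$ therefore has $c_p\ge\theta(\hat c-1)$. By the optimality of $g'$, its simple residual cycles cost at least $-n\theta\ge-x/B$. ∎

### 3.2 Windows

Let $f$ be the current circulation. For $j=-1,5,11,17,\dots$, put $\delta_j=\lceil B^j\rceil$ and $X_j=rB^{j+11}$. *Window* $j$ is the network with the original costs and with capacities
$$u_j(a)=\min\Big\{X_j,\ \delta_j\big\lfloor (u_f(a)-\delta_j+1)^+/\delta_j\big\rfloor\Big\}.$$
Measured in units of $\delta_j$, these capacities are at most $B^{12}$. Windows with $\delta_j>2U$ have no capacity and are ignored. Figure 1 gives the method.

```
procedure pass(J);
    for all j ∈ J in parallel do
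        starting from zero flow, apply Lemma 3.2 sixteen times
        to window j, in units of δ_j, obtaining a circulation g_j;
    f ← f + Σ g_j;
end.

procedure windows;
    f ← 0;
    while f has a negative residual cycle do begin
        pass({−1, 11, 23, ...});
        pass({5, 17, 29, ...});
    end;
end.
```
*Figure 1: The window method.*

In what follows, all windows mentioned together belong to one pass, and $f'$ denotes the result of that pass. The indices in a pass are twelve apart. Hence, for every arc $a$,
$$\sum_{i<j}|g_i(a)|\le\delta_j-1.\tag{1}$$
Indeed, the sum is either empty or at most $2rB^{j-1}$.

**Lemma 3.3** *The result $f'$ is a circulation.*

*Proof:* Only the capacity constraints need checking. Consider an arc $a$ with some $g_j(a)>0$, and take the largest such $j$. Then $g_j(a)\le u_f(a)-(\delta_j-1)$. Higher windows add nothing positive, and (1) covers the lower ones. ∎

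### 3.3 Analysis of the Window Method

Call $f$ *$R$-good* if $\rho(\mathrm{err}_f(B^i))\le R-i$ for all $i\ge0$. The inequality then holds for $i=-1$ as well, because integrality gives $\mathrm{err}_f(B^{-1})=\mathrm{err}_f(1)$.

Let $H_j$ be the residual graph of $g_j$ in window $j$. Let $e_j$ be the maximum of $c(\Gamma)^-$ over simple cycles in $H_j$, or zero if there are none. The initial error of the window is at most $\mathrm{err}_f(B^j)$. If $f$ is $R$-good, Lemma 3.2 therefore gives
$$\rho(e_j)\le R-j-16.\tag{2}$$

We shall replace arcs by paths in two ways. If $g_j(a)>0$, cycle decomposition provides a simple cycle $D$ through $a$ on which $g_j\ge g_j(a)/m$. The arcs of $D$ have $u_f\ge g_j(a)/m$. The reverse of $D$ lies in $H_j$, so $c(D)\le e_j$. This yields two *detours*:

- **(D1)** The path $D-a$ has the same start and end as $\bar a$. It costs at most $c(\bar a)+e_j$.
- **(D2)** The reverse of $D-a$ lies in $H_j$ and has the same start and end as $a$. It costs at most $c(a)+\mathrm{err}_f(g_j(a)/m)$.

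The first lemma shows that a pass does little harm at any threshold.

**Lemma 3.4** *If $f$ is $R$-good, then for $i\ge0$,*
$$\rho(\mathrm{err}_{f'}(B^i))\le1+\max\{\rho(\mathrm{err}_f(B^{i-1})),\ R-i-5\}.$$
*In particular, $f'$ is $(R+2)$-good.*

*Proof:* Let $\Gamma$ be a simple cycle with $u_{f'}\ge B^i$ on every arc. Suppose an arc $a$ of $\Gamma$ has $u_f(a)<B^i/2$. Then $\sum_jg_j(\bar a)>B^i/2$.

Take the largest $j$ with $g_j(\bar a)>0$. Since $g_j(\bar a)\ge\delta_j$, inequality (1) gives $g_j(\bar a)>B^i/4$. Thus $X_j>B^i/4$, which forces $j\ge i-11$. Replace $a$ by the detour (D1) obtained from $\bar a$. Its arcs have $u_f\ge B^i/(4m)\ge B^{i-1}$.

After all such replacements we have a closed walk of at most $n^2$ arcs, each with $u_f\ge B^{i-1}$. Therefore
$$-c(\Gamma)\le n^2\,\mathrm{err}_f(B^{i-1})+n\max_{j\ge i-11}e_j.$$
By (2), each $e_j$ in this maximum has rank at most $R-i-5$. Since $2n^2\le B$, the lemma follows. ∎

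The second lemma shows that each window carries the accuracy at its upper end down to its lower end.

**Lemma 3.5** *If $f$ is $R$-good and $j$ belongs to the pass, then $\rho(\mathrm{err}_{f'}(B^{j+1}))\le R-j-10$.*

*Proof:* Call an arc *open* if $u_f(a)-g_j(a)\ge B^{j+1}/2$. If $u_j(a)<X_j$, then $u_j(a)\ge u_f(a)-2(\delta_j-1)$. Thus an open arc either lies in $H_j$ or has $g_j(a)=X_j$. In the latter case, (D2) replaces it by a path in $H_j$ at an extra cost of at most $\mathrm{err}_f(B^{j+11})$.

Let $\Gamma$ be a simple cycle with $u_{f'}\ge B^{j+1}$ on every arc. If an arc $a$ of $\Gamma$ is not open, then $\sum_{i\ne j}g_i(\bar a)>B^{j+1}/2$. By (1), some $i>j$ has $g_i(\bar a)>0$. Replace $a$ by a detour (D1) from window $i$, at an extra cost of at most $e_i$. The arcs of this detour have $u_f\ge\delta_i\ge B^{j+12}$, so they are open.

We now have a closed walk of at most $n^2$ open arcs. Replacing those outside $H_j$ gives a closed walk of at most $n^3$ arcs in $H_j$. Consequently
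$$-c(\Gamma)\le n\max_{i>j}e_i+n^2\,\mathrm{err}_f(B^{j+11})+n^3e_j.$$
Each error on the right has rank at most $R-j-11$, and $3n^3\le B$. ∎

**Lemma 3.6** *One iteration of the while loop turns an $R$-good circulation into an $(R-1)$-good circulation.*

*Proof:* Let $f'$ and $f''$ be the results of the two passes. By Lemma 3.4, $f'$ is $(R+2)$-good. For $i\ge1$, choose $j\equiv-1\pmod 6$ with $j+2\le i\le j+7$. For $i=0$, choose $j=-1$.

If $j$ belongs to the second pass, Lemma 3.5 gives
$$\rho(\mathrm{err}_{f''}(B^i))\le R+2-j-10\le R-i-1.$$

Suppose instead that $j$ belongs to the first pass. We have $\mathrm{err}_{f'}(B^{i-1})\le\mathrm{err}_{f'}(B^{j+1})$, using integrality when $i=0$. By Lemma 3.5, this error has rank at most $R-j-10\le R-i-3$. Lemma 3.4, applied to the second pass, gives $\rho(\mathrm{err}_{f''}(B^i))\le R-i-2$. ∎

**Theorem 3.7** *The window method finds an optimal circulation in at most $\kappa+\lceil\log_B(U+1)\rceil$ iterations, each taking $\tilde O(1)$ randomized parallel time.*

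*Proof:* Let $R$ be the stated bound. The zero circulation is $R$-good, because every rank is at most $\kappa$ and its errors vanish at thresholds above $U$. A $0$-good circulation is optimal, because positive errors have positive rank. Apply Lemma 3.6. ∎

*Proof of Theorem 1.1:* Round all capacities down to multiples of $2^h$. At most $h$ edges keep a positive capacity, so Theorem 2.4 solves the rounded problem in $\tilde O(h)$ time.

Restore the capacities and pass to the residual network. Under optimal prices for the rounded problem, every negative arc now has capacity below $2^h$. By Lemma 2.1, we may clip all capacities at $m2^h$.

Theorem 3.7 and Lemma 3.1 solve the clipped problem in $\tilde O(h)$ iterations. There are polynomially many calls to Theorem 2.3. Running independent copies of each call and checking their answers makes all the calls succeed with high probability. ∎

## 4 Kernels and Rounded Networks

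Every window in Section 3 contains the whole graph, which is wasteful for a sequential algorithm. In this section we show how to discard the edges that do not matter at a given pair of scales.

A *pair* $(f,p)$ consists of a circulation and prices. Its *gap* is
$$\mathrm{gap}(f,p)=\sum_a u_f(a)\,c_p(a)^-=\mathrm{cost}(f)+\sum_a u(a)\,c_p(a)^-.\tag{3}$$
The second equality follows by combining the two arcs of each edge. The gap is a nonnegative integer, and a pair with gap zero is optimal.

We write $\mathrm{gap}(N)$ for the gap of the zero pair. To *apply* a pair is to replace $u$ by $u_f$ and $c$ by $c_p$. Applying several pairs in succession is the same as applying their sum.

An arc is *violated* if $u(a)>0$ and $c(a)<0$. Positive integers $(x,y)$ *bound* $N$ if every violated arc has $u(a)\le x$ and $c(a)\ge-y$. Any positive integer that is at least $\mathrm{gap}(N)$ can serve as $x$ or as $y$.

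### 4.1 The Kernel

Fix $(x,y)$ bounding $N$. We make the following definitions.

- An edge is *light* if $|c|\le r^2y$. An arc of a light edge is *usable* if $u>0$.
- The *blocks* are the strong components of the usable arcs. A light edge with both ends in one block is *inner*.
- An arc is *free* if $c=0$ and $u\ge r^2x$. The *cores* are the strong components of the free arcs. Each core lies within a block.

To form the *kernel* $K$, take the inner edges and omit those of cost zero with both ends in one core. Contract each core, clip the capacities at $rx$, and remove isolated vertices. Clearly $\mathrm{gap}(K)\le\mathrm{gap}(N)$.

**Lemma 4.1** *From a pair for $K$ with gap at most $\nu\le x$, we can construct a pair $(f,p)$ for $N$ with gap at most $\nu$. It satisfies $|f|\le r^2x$ and $0\le p\le r^2y$, and $f$ vanishes outside the inner edges. The construction, and that of $K$, use $\tilde O(1)$ additions and comparisons per edge of $N$.*

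*Proof:* Let $(g,\pi)$ be the given pair. Sort the values of $\pi$, and shrink to $y$ each difference between consecutive values that exceeds $y$. Shift the prices so that they lie in $[0,ny]$.

A negative price difference along an arc can only move toward zero. A positive difference either is unchanged or remains at least $y$. Arcs of positive capacity have $c\ge-y$, so no term of the last sum in (3) increases. The gap is still at most $\nu$.

No clipped arc has negative reduced cost. To see this, use Lemma 2.1 to choose an optimal circulation $g^*$ of $K$ with $|g^*|\le mx$. By (3), $\mathrm{gap}(g^*,\pi)\le\nu$. A negative clipped arc would contribute at least $(r-m)x>\nu$ to this gap.

On the vertices of $N$, the flow $g$ has imbalances that sum to zero within each core. The positive imbalances total at most $mrx$. Cancel them along an in-tree and an out-tree of free arcs in each core. These arcs are not in $K$, and each receives at most $2mrx\le r^2x$ units. This defines $f$.

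Give every vertex the $\pi$-value of its core, or zero if its core is absent from $K$. Number the blocks $0,1,\dots$ so that usable arcs between blocks lead to higher numbers. Obtain $p$ by adding $(n+1)y$ times the block number. Then $0\le p\le r^2y$.

It remains to check that no new gap appears.

- A usable arc between blocks has reduced cost at least $-y-ny+(n+1)y=0$.
- An edge that is not light keeps the sign of its cost, and its negative arc has no capacity.
- An omitted inner edge has reduced cost zero.
- A kernel edge contributes what it did in $K$, since clipped arcs are nonnegative. ∎

### 4.2 Rounding

For powers of two $\delta,\epsilon\ge1$, let $N[\delta,\epsilon]$ be the network with capacities $\hat u=\lfloor u/\delta\rfloor$ and with costs $\hat c$ obtained by rounding $c/\epsilon$ toward zero. Write $u=\delta\hat u+u^\circ$ and $c=\epsilon\hat c+c^\circ$. Then $c^-=\epsilon\hat c^-+(c^\circ)^-$, and
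$$\mathrm{gap}(N[\delta,\epsilon])\le\mathrm{gap}(N)/(\delta\epsilon).\tag{4}$$
A pair $(\hat f,\hat p)$ for the rounded network gives a pair $(f,p)=(\delta\hat f,\epsilon\hat p)$ for $N$, with
$$u_f=\delta\hat u_{\hat f}+u^\circ,\qquad c_p=\epsilon\hat c_{\hat p}+c^\circ.\tag{5}$$

## 5 A Recursive Refinement Algorithm

### 5.1 The Method

The procedure *refine*$(N,\mu,\nu)$ takes a network with gap at most $\mu=2^\ell$. It returns a pair with gap at most $\nu=2^{\ell-t}\ge1/2$. We call $\ell$ the *length* of the call and $t$ its *gain*. The initial call has length $\ell_*=2L+b$ and $\nu=1/2$. Put $\lambda=\lceil\log_2\ell_*\rceil$.

Recursive calls are made through the operation *step*$(\delta,\epsilon,x,y,\nu')$, which does the following:

1. Form the kernel $K$ of $N[\delta,\epsilon]$ for $(x,y)$.
2. Call *refine*$(K,\max\{x,y\},\nu')$, or take the zero pair if $K$ is empty.
3. Extend the answer by Lemma 4.1, scale it as in (5), and apply it to $N$.

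A step is *valid* if $(x,y)$ bounds the rounded network, the gap of that network is at most $\max\{x,y\}$, and $\nu'\le x$.

```
procedure refine(N, μ, ν);
    if ℓ ≤ 105λ²b then
        find an optimal pair by Theorem 2.5 and apply it
    else if 3λ(t + 9b) > ℓ then begin        [halving]
        μ' ← μ / 2^⌊t/2⌋;
        step(1, 1, μ, μ, μ');
        step(1, 1, μ', μ', ν);
    end
    else begin                               [splitting]
        choose τ and σ by Lemma 5.3;  z ← μ/(τσ);
(a)     step(τ, σ, z, z, 1/2);
(b)     step(r²τ, 1, rμ/τ, σ, σ);
(c)     step(1, r³σ, τ, rμ/σ, τ);
    end;
    return the sum of the pairs applied;
end.
```
*Figure 2: The recursive refinement procedure.*

The halving steps are clearly valid. In a splitting, $\tau$ and $\sigma$ are powers of two with $\tau\sigma=\nu/r^6$. Call a network *clean* if no arc has both $u\ge\tau$ and $c\le-\sigma$. Step (a) makes the network clean. Steps (b) and (c) then treat the large capacities and the large costs separately. The next two lemmas assume, inductively, that recursive calls are correct.

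**Lemma 5.1** *Step (a) is valid. It leaves a clean network with gap at most $r^3\mu$.*

*Proof:* Validity follows from (4). The rounded problem is solved exactly. An arc with $u_f\ge\tau$ has $\hat u_{\hat f}\ge1$, hence $\hat c_{\hat p}\ge0$, and hence $c_p>-\sigma$. Thus the result is clean.

By (5), an arc contributes at most
$$(\tau\hat u_{\hat f}+u^\circ)\big(\sigma\hat c_{\hat p}^{\,-}+(c^\circ)^-\big)$$
to the new gap. Here $\hat u_{\hat f}\hat c_{\hat p}^{\,-}=0$. Lemma 4.1 gives $\hat u_{\hat f}\le\hat u+r^2z$ and $\hat c_{\hat p}^{\,-}\le\hat c^-+r^2z$. The contribution is therefore at most $uc^-+2\tau\sigma r^2z$. Summing over at most $2m$ arcs gives $\mu+4mr^2\mu\le r^3\mu$. ∎

**Lemma 5.2** *Steps (b) and (c) are valid, and their kernels share no edge. They leave a gap of at most $\nu$.*

*Proof:* Put $\tau'=r^2\tau$ and $\sigma'=r^3\sigma$. Let $(u_1,c_1)$, $(u_2,c_2)$ and $(u_3,c_3)$ be the data after steps (a), (b) and (c).

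*Validity.* In step (b), the rounded gap is at most $r^3\mu/\tau'=r\mu/\tau$, and this bound is at least $\sigma$. By cleanness, violated arcs of the rounded network cost more than $-\sigma$. The step is therefore valid. It changes each cost by at most $r^2\sigma$.

An arc with $c_2\le-\sigma'$ had $c_1<-r^2\sigma$. Its edge was not light in step (b), so $u_2=u_1<\tau$ on this arc. It also satisfies $c_2^-\le2c_1^-$. The rounded gap in step (c) is thus at most $2r^3\mu/\sigma'\le r\mu/\sigma$, and step (c) is valid.

*Disjointness.* Let $Q$ be a block of step (b), and let $A$ be a nonempty proper subset of $Q$. The circulation found in that step uses only inner edges. It therefore preserves the total rounded capacity of the inner arcs leaving $A$, and this total is positive. Hence the inner arcs with $u_2\ge\tau'$ still connect $Q$ strongly.

All inner edges have $|c_2|\le2r^2\sigma<\sigma'$, so their costs round to zero in step (c). It follows that $Q$ lies within a core of step (c). None of its inner edges belongs to the kernel of that step.

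*The gap.* Let $\hat c$, $c^\circ$ and $\hat p$ refer to step (c). That step changes capacities by at most $\tau'$, so $u_3\le\tau'\lfloor u_2/\tau'\rfloor+2\tau'$. Also $(c^\circ)^-\le\min\{c_2^-,\sigma'\}$. On each arc, then,
$$u_3c_3^-\le\sigma'u_3\hat c_{\hat p}^{\,-}+\tau'\lfloor u_2/\tau'\rfloor c_2^-+2\tau'\sigma'.$$
The first terms sum to at most $\sigma'\tau$, by step (c). The second terms sum to at most $\tau'\sigma$, by step (b). The total is at most $(r^3+r^2+4mr^5)\tau\sigma\le r^6\tau\sigma=\nu$. ∎

Only step (a) duplicates edges. We choose its scales so that it duplicates few.

**Lemma 5.3** *In a splitting of a network with $m'$ edges, we can choose $\tau,\sigma\ge2^{\ell/3}$ so that the kernel of step (a) has at most $m'/\lambda$ edges. It suffices to examine $\lambda$ candidates.*

*Proof:* We have $z=r^62^t$. Put $Z=r^3z=2^{t+9b}$. For $0\le j<\lambda$, let
$$\sigma_j=2^{\lceil\ell/3\rceil}Z^j,\qquad\tau_j=\nu/(r^6\sigma_j).$$
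The splitting condition gives $\log_2\tau_j\ge2\ell/3-\lambda(t+9b)\ge\ell/3$.

Let $i<j$. An edge that is light for candidate $i$ has $|c|<(r^2z+1)\sigma_i\le\sigma_j$. Its cost rounds to zero for candidate $j$. An arc that is usable for candidate $i$ also has $u\ge\tau_i\ge Z\tau_j$, so it is free for candidate $j$.

Thus each block for $i$ lies within a core for $j$, and the two kernels share no edge. Choose the candidate with the smallest kernel. ∎

### 5.2 Analysis of the Recursion

**Theorem 5.4** *An optimal circulation and optimal prices can be found in $\tilde O(mL)$ expected bit operations.*

*Proof:* Correctness follows from Lemmas 5.1 and 5.2. We bound the time.

The children of a splitting have gain between $t$ and $t+7b$. Their length is at most $2\ell/3+b\le3\ell/4$. In a halving, the conditions $\ell>105\lambda^2b$ and $3\lambda(t+9b)>\ell$ imply $t>\ell/(6\lambda)>17$. Its children have gain between $2t/5$ and $3t/5$, and length at most $\ell$.

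By induction, every call satisfies $\ell\le15\lambda t$. A call that does not invoke Theorem 2.5 therefore has $t\ge7\lambda b$. So a splitting multiplies the gain by at most $1+1/\lambda$. A path in the recursion tree contains at most $3\lambda$ splittings, and hence $O(\lambda)$ halvings.

Define the *weight* of a call as its number of edges times its gain. A halving does not increase the total weight. By Lemmas 5.2 and 5.3, a splitting multiplies it by at most $(1+1/\lambda)^2$. The calls at any one depth thus have total weight at most
$$(1+1/\lambda)^{6\lambda}\,m(\ell_*+1)=O(m(L+b)).$$

The kernel passed to a call has numbers of $O(\ell+b)$ bits, and Lemma 4.1 keeps them that short during the call. Apart from recursion, a halving or splitting on $m'$ edges takes $\tilde O(m'\ell)=\tilde O(m't)$ bit operations. A call to Theorem 2.5 has numbers of $O(\lambda^2b)$ bits, so it takes $\tilde O(m')$ expected time. Summing over the $O(\lambda)$ depths proves the theorem. ∎

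## 6 Numbers of Unequal Length

If a few numbers are much longer than the rest, $mL$ can be quadratic in $S$. Even a list of optimal prices can be that long, so we now compute only the circulation. Fix $k$ and $s$ as in Theorem 1.2. Call an edge *long* if its cost has more than $s$ bits, and *short* otherwise.

**Lemma 6.1** *Consider a network on $m'$ of the input edges, with their original costs and with capacities of $L'$ bits, where $m'L'=\tilde O(S)$. An optimal circulation in it can be found in $\tilde O((k+1)S+ms)$ expected bit operations.*

*Proof:* We maintain a circulation $f$ and a set of *live* edges, such that every optimal circulation agrees with $f$ on the other edges. Initially $f=0$ and all edges are live. An iteration has two parts.

*Normalizing the costs.* Contract the live short edges. In the resulting graph, find a minimum spanning forest of the live long edges with respect to $|c|$. Let $q$ be prices that are constant on each contracted set, vanish at the root of each tree, and give every forest edge reduced cost zero. Put $c'=c_q$.

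Live short edges keep their costs. A live long edge outside the forest receives the signed sum of the costs on its fundamental cycle. Its own cost has the largest magnitude on this cycle.

We can compute $c'$ without listing $q$. Group the long edges by cost length, in ranges $(2^{i-1},2^i]$. Write $q=\sum_iq_i$, where $q_i$ accounts for the forest edges in group $i$. The function $q_i$ has at most one nonzero value per such edge, and each value has $O(2^i+b)$ bits. Store each value once, with pointers from the vertices. An edge needs only the functions $q_i$ up to its own group. The total time is $\tilde O(S)$.

*Fixing edges.* Let $M$ be the largest value of $|c'|$ on a live edge. If $M\le r^32^s$, solve the live residual network with costs $c'$ by Theorem 5.4, and stop. This takes $\tilde O(S+ms)$ expected time.

Otherwise, choose a power of two $\epsilon$ with $r^3\le M/\epsilon<2r^3$. Round $c'/\epsilon$ toward zero to obtain $\hat c$. Since $\epsilon\ge2^s$, short edges have $\hat c=0$, as do forest edges.

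Use Theorem 5.4 to find an optimal pair $(g,p)$ for the live residual network with costs $\hat c$. This takes $\tilde O(S)$ expected time. Add $g$ to $f$, and remove from the live set every edge with $|\hat c_p|>n$. Lemma 2.2, applied to the costs $c'$ and the prices $\epsilon p$, shows that the invariant is preserved.

*The number of iterations.* Consider all real flows on the live edges that satisfy conservation, ignoring capacities. Their restrictions to the long edges form a vector space of dimension at most $k$. Removing edges cannot enlarge this space. We show that each iteration before the last makes it smaller.

Let $e$ be an edge attaining $M$, and let $y$ be the signed incidence vector of its fundamental cycle. Before the removals, $y$ belongs to the space. Suppose it still does afterward. Then it extends to a conservative flow $w$ on the surviving edges. We may take $w$ to be acyclic on the short edges, so that $|w|\le m$.

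The $\hat c$-cost of $w$ has magnitude $|\hat c(e)|\ge r^3$. It also equals the $\hat c_p$-cost of $w$, whose magnitude is at most $nm^2<r^3$. This is a contradiction. Hence there are at most $k+1$ iterations. ∎

*Proof of Theorem 1.2:* Let $\delta_j=2^{2^j-1}$ and $N_j=N[\delta_j,1]$. Then $N_0=N$, and all capacities of $N_j$ are zero for some $j=O(\log S)$. We solve these networks in decreasing order of $j$. At most $S/2^j$ edges have a positive capacity in $N_j$, and the other edges can be ignored.

Let $f$ be optimal for $N_{j+1}$, and put $x=\delta_{j+1}/\delta_j=2^{2^j}$. Then $xf$ is a circulation in $N_j$. Under optimal prices for $N_{j+1}$, its negative residual arcs have capacity below $x$. These prices need not be computed.

By Lemma 2.1, we may clip the residual capacities at $mx$. The clipped network has at most $\min\{m,S/2^j\}$ edges, with capacities of $O(2^j+b)$ bits. Lemma 6.1 solves it. Rounding the capacities and updating the flow take $\tilde O(S)$ time for each $j$. This proves the first bound.

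Taking $k=0$ gives $\tilde O(mL)$. For $k=\lfloor\sqrt m\rfloor$ we may take $s\le S/\sqrt m$, which gives $\tilde O(S\sqrt m)$. ∎

## 7 Remarks

Both reductions are deterministic. Randomness enters only through the subroutines of Theorems 2.3 and 2.5.

The two main bounds are attained by different algorithms. The window method performs all-pairs shortest path computations in every window, so it is far from work-efficient. Whether kernels can be used within it to bring its work close to the sequential bound is open.

Theorem 1.2 is nearly linear in $S$ when the numbers have comparable lengths, but not for every input. A hard case for the method has $\Theta(S)$ edges with short data and $\sqrt S$ costs of $\sqrt S$ bits each. A nearly linear bound for all inputs would need a further idea.

Finally, when all numbers are extremely long, Theorem 1.1 only recovers Orlin's $\tilde O(m)$ parallel time. We do not know whether $\tilde O(n)$ time suffices for minimum-cost circulations in dense networks.
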